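\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}

\title{Optimal Almost Sure Rates for Newton based Optimization\\ using a Self-Tuning $q$-Gaussian Smoothed Functional Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a two-simulation Newton algorithm with $q$-Gaussian perturbations for minimizing the long-run average cost of a Markov process, and determine its exact almost sure rate. Ghoshdastidar, Dukkipati and Bhatnagar (2013) state convergence to a neighborhood of a set of attractors, for $q>0$ and without a rate. The present algorithm converges to the set of global minimizers for every $q$, including the uniform case. Suppose that the cost has smoothness $s\ge2$ at a unique nondegenerate minimizer, that the Lyapunov function has bounded moments of order $p>1$, and that a minorization condition holds. Put $\gamma=\min\{\frac{p-1}{p+1},\frac12\}$. For all rational $s$ and $\gamma$, the error after $n$ simulation steps is almost surely $O\big((\log\log n/n)^{\gamma(s-1)/s}\big)$, although the algorithm is given neither $s$ nor $p$. For $s>2$, no algorithm has a better rate, even one that knows both. For the remaining values the error is $n^{-\gamma(s-1)/s+o(1)}$, and we show that no algorithm can replace the $o(1)$ by a prescribed sequence tending to zero.
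\end{abstract}

\noindent\textit{Key words:} Smoothed functional algorithms, $q$-Gaussian perturbations, Newton method, average cost, almost sure rates, adaptation.

\section{Introduction}

Many problems in the control of queues and other stochastic systems come down to choosing a parameter that minimizes a long-run average cost, when the system can only be simulated. Kiefer and Wolfowitz~\cite{KW} showed how to optimize from noisy values by finite differences. Perturbing all coordinates at once leads to the smoothed functional (SF) method of Katkovnik and Kulchitsky~\cite{KK} and to the simultaneous perturbation method of Spall~\cite{Sp92}. Newton versions of these are due to Bhatnagar~\cite{Bh} and Spall~\cite{Sp00}.

Ghoshdastidar, Dukkipati and Bhatnagar~\cite{GDB} extended the Newton SF method to $q$-Gaussian perturbations. They consider a twice continuously differentiable average cost of $N$ parameters, and a process whose Lyapunov function has bounded second moments. Their main theorem states that, for $0<q<1+\frac2N$, $q\neq1$, and a small smoothing parameter, their algorithm N$q$-SF2 converges almost surely to a neighborhood of the attractors of a projected Newton flow. It gives no rate, and the uniform case $q=-\infty$ is left open.

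Later work has mostly assumed that noisy values of the objective itself are available. Prashanth et al.~\cite{PBFM} estimate the Hessian with perturbations uniform on a cube. Mondal et al.~\cite{MPB} obtain the rate $n^{-1/3}$ with truncated Cauchy perturbations. Pachal et al.~\cite{PPBA} reduce the bias of Newton schemes to any prescribed order, and Kartikey and Bhatnagar~\cite{KB} give finite-time bounds for Newton SF. For a strongly convex objective of known smoothness $s$ and noise of bounded variance, the optimal root mean square error is of order $n^{-(s-1)/(2s)}$, by the work of Fabian~\cite{Fa} and of Polyak and Tsybakov~\cite{PT}. Its dependence on the dimension is studied in~\cite{APT,Yu,Zh,Lo}. Prokhorov et al.~\cite{Pr} allow Markovian noise, with bounds in terms of its mixing time. Adaptation to unknown smoothness usually costs a logarithmic factor~\cite{Le,GVM}, and it is posed as an open question, for passive sampling, in~\cite{AGT}.

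A process of the kind considered in~\cite{GDB} need not have a finite mixing time, and its time averages need not converge at the rate $n^{-1/2}$. To our knowledge the optimal rate in that setting is not known, even when $s$ is given. In this paper we find the rate, and attain it with one algorithm that is told nothing about the cost or the process. The algorithm converges to the global minimizers for all $q\in[-\infty,1+\frac2N)$. If the minimizer is unique and nondegenerate, a minorization holds, and the Lyapunov function has $p$ moments, then its almost sure error is of order
\begin{equation}\label{eq:rate}
\Big(\frac{\log\log n}{n}\Big)^{\gamma(p)\frac{s-1}{s}},\qquad \gamma(p)=\min\Big\{\frac{p-1}{p+1},\frac12\Big\},
\end{equation}
for all rational $s$ and $\gamma(p)$ (Theorem~\ref{thm:main}). The case $s=p=2$ of~\cite{GDB} gives the exponent $\frac16$. For $p\ge3$ we recover the exponent of~\cite{PT} without knowing $s$. Theorem~\ref{thm:low1} shows that~\eqref{eq:rate} is optimal for $s>2$, including the iterated logarithm, so that adaptation costs only a constant factor at rational values. At irrational values our bound loses a factor $n^{o(1)}$. Theorem~\ref{thm:low2} shows that every algorithm must lose such a factor at some values.

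Several ingredients are borrowed. These are medians of averages~\cite{NY}, higher order differences~\cite{Fa}, contraction towards an interior point~\cite{FKM}, global search over sampled points~\cite{YLV}, and regeneration~\cite{Nu,MT}. The selection rule combines the comparison of confidence balls of Lepski~\cite{Le} with the idea of discarding countably many hypotheses one at a time, as in Cover~\cite{Co}, Dembo and Peres~\cite{DP} and Delahaye~\cite{De}. The lower bounds use rare large values, as in heavy-tailed mean estimation~\cite{DLLO}. The second of them is in the spirit of Bakushinskii's theorem~\cite{Ba} on regularization with an unknown noise level.

Section~\ref{sec:est} constructs the estimators. Section~\ref{sec:alg} contains the assumptions and the algorithm, and Section~\ref{sec:conv} its convergence analysis. The lower bounds are in Section~\ref{sec:low}, and Section~\ref{sec:concl} concludes. Proofs are collected in Appendix~\ref{app}.

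\section{Gradient and Hessian estimation using $q$-Gaussian perturbations}\label{sec:est}

We minimize $J$ over a compact convex set $C\subset\R^N$ of diameter $D$. After an affine change of variables, $C$ contains the closed unit ball. The Euclidean projection onto $C$ is $\mathcal P_C$.

\subsection{$q$-Gaussian smoothing as a least squares fit}

The standard $q$-Gaussian density $G_q$ is proportional to $\rho(\eta)_+^{1/(1-q)}$, where
\[
\rho(\eta)=1-\frac{1-q}{N+2-Nq}\|\eta\|^2,\qquad q<1+\tfrac2N .
\]
We include the limits $q=1$ (Gaussian) and $q=-\infty$ (uniform on the ball of radius $\sqrt N$). Each $G_q$ is bounded below by a positive constant on $\{\|\eta\|\le\frac34\}$.

The Hessian estimator of~\cite{GDB} averages $v(\eta)=\beta^{-2}\big(J(\theta+\beta\eta)+J(\theta-\beta\eta)\big)$ against a matrix weight. That weight is $\rho^{-2}$ times an even quadratic polynomial, and the average equals $Q$ when $v=c+\eta^TQ\eta$. It is therefore the least squares fit of $c+\eta^TQ\eta$ to $v$ under the measure $\rho^{-2}G_q$. This measure is finite only for $q>0$. We avoid the restriction by fitting at the sampled perturbations instead.

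\subsection{Two-simulation estimates for every $q$}

Let $M=1+N(N+1)/2$. Draw $M$ independent vectors from $G_q$ and, if their largest norm exceeds one, divide all of them by it. Call the results $\eta_1,\dots,\eta_M$.

The linear map $(c,Q)\mapsto(c+\eta_a^TQ\eta_a)_{a\le M}$, with $Q$ symmetric, is almost surely invertible. Indeed, its determinant is a polynomial in the $\eta_a$ that does not vanish at the points $0$, $e_i$, $e_i+e_j$ ($i<j$), and a common scaling preserves invertibility. Write the $Q$-component of the inverse as $v\mapsto\sum_aB_av_a$. Invertibility also forces the $\eta_a$ to span $\R^N$. Put
\[
A_a=\Big(\sum_b\eta_b\eta_b^T\Big)^{-1}\eta_a,\qquad \Gamma=\sum_a\big(\|A_a\|+\|B_a\|\big).
\]
The law of $\Gamma$ depends only on $q$ and $N$. We shall use only that $\Gamma<\infty$ almost surely.

For $x\in C$ and $0<\beta\le1$, the points $x_a^\pm=(1-\beta)x\pm\beta\eta_a$ lie in $C$. For $a=1,\dots,M$ in turn, run the two simulations at $x_a^+$ and $x_a^-$ for a \emph{block} of $L$ steps, and let $\bar h_a^\pm$ be the average costs observed. Define
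\[
Z(x,\beta)=\sum_aA_a\frac{\bar h_a^+-\bar h_a^-}{2\beta},\qquad
W(x,\beta)=\sum_aB_a\frac{\bar h_a^++\bar h_a^-}{\beta^2}.
\]
The gradient estimate of order $\ell\ge1$ uses the same perturbations at $\ell$ radii:
\[
Z_\ell(x,\beta)=\sum_{l=1}^{\ell}(-1)^{l-1}\binom{\ell}{l}Z(x,l\beta/\ell).
\]

\section{Optimization of the long-run average cost}\label{sec:alg}

\subsection{Problem framework}

Let $P_\theta$, $\theta\in C$, be transition kernels on a closed subset of $\R^d$, and let $h\ge0$ be a continuous cost function. A parameter sequence $(\vartheta_n)$ is \emph{non-anticipative} if $Y_{n+1}$ has law $P_{\vartheta_n}(Y_n,\cdot)$ given the whole past, including $\vartheta_n$. Our two simulations are driven by such sequences and are never restarted. We write $\P_y^\theta$ for the law of the process started at $y$ with constant parameter $\theta$.

\begin{assumption}\label{a:erg}
Each $P_\theta$ has a unique invariant probability $\nu_\theta$, and $(\theta,y)\mapsto P_\theta(y,\cdot)$ is weakly continuous.
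\end{assumption}

\begin{assumption}[order $p>1$]\label{a:lyap}
There are a compact set $\K$, a number $\epsilon_0>0$ and a continuous $V\ge1$ with compact sublevel sets, such that $h/V$ is bounded and
\begin{enumerate}
\item $P_\theta V\le V-\epsilon_0$ outside $\K$, for all $\theta$;
\item $\sup_n\E V(Y_n)<\infty$ for every non-anticipative parameter sequence;
\item $\bar V:=\sup\{P_\theta^nV^p(y):\theta\in C,\ y\in\K,\ n\ge0\}<\infty$.
\end{enumerate}
\end{assumption}

The objective is $J(\theta)=\int h\,d\nu_\theta$. The Lyapunov condition of~\cite{GDB} is item 1 together with $\sup_n\E V(Y_n)^2<\infty$ for non-anticipative sequences. Taken over initial laws on $\K$, it gives item 3 with $p=2$: otherwise one could violate it by choosing, with probability $2^{-j}$, a pair $(\theta,y)$ with $\sup_nP_\theta^nV^2(y)>4^j$. Weak continuity and the boundedness of $h/V$ are not listed in~\cite{GDB}. They are used there in the appeal to~\cite[Ch.~6]{Bo} and in the variance bounds.

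These two assumptions suffice for convergence. The next two are used only for rates.

\begin{assumption}\label{a:minor}
There are $m_0\ge1$, $\epsilon_1>0$ and probabilities $\mu_\theta$ such that $m_0^{-1}\sum_{m=1}^{m_0}P_\theta^m(y,\cdot)\ge\epsilon_1\mu_\theta$ for all $y\in\K$ and $\theta\in C$.
\end{assumption}

For a queue, this holds if the empty state can be reached from $\K$ in a bounded time with probability bounded below.

\begin{assumption}[order $s\ge2$]\label{a:smooth}
$J$ has a unique minimizer $\theta^*$ in $C$, possibly on the boundary. Near $\theta^*$, it is the restriction of a twice continuously differentiable function, and $\nabla^2J(\theta^*)$ is positive definite. The derivatives of order $\ell=\lceil s\rceil-1$ of this function exist and are H\"older continuous with exponent $s-\ell$.
\end{assumption}

For $s=2$ the last sentence adds nothing. Order $s$ implies every order in $[2,s]$.

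\subsection{Proposed self-tuning Newton technique}

N$q$-SF2 changes its perturbation every $L$ steps, with $L$ fixed. This feature cannot be kept, because the process does not forget the previous perturbation within a bounded time.

\begin{example}\label{ex}
Fix $L$ and $\beta$, and let $N=1$, $C=[0,1]$ and $1<q<3$. On $[0,1]^{L+1}$ consider the transition $(y_0,\dots,y_L)\mapsto(\theta,y_0,\dots,y_{L-1})$ with cost $h=1-y_0+2y_L$. The assumptions of~\cite{GDB} hold, and $J(\theta)=1+\theta$.

In the notation of~\cite{GDB}, put $d_n=\mathcal P_C(\theta(n)+\beta\eta(n))-\mathcal P_C(\theta(n)-\beta\eta(n))$. Throughout iteration $n$, the gradient recursion receives the bounded input
\[
\frac{\eta(n)\,(2d_{n-1}-d_n)}{\beta(3-q)\rho(\eta(n))}.
\]
Here $\eta(n)$ is symmetric and independent of the past, and $\eta(n)d_n\ge|\eta(n)|\min\{\beta|\eta(n)|,1\}$. So the input has conditional mean at most $-c<0$. The gains of this recursion are square summable but not summable. By martingale convergence, the gradient estimate is eventually below $-c/2$. The Hessian inputs are bounded too, so the estimate, truncated below at $\varepsilon$, stays between two positive constants. Since $\sum a(n)=\infty$, almost surely $\theta(n)\to1$, the \emph{maximizer}. Thus the theorem of~\cite{GDB} does not hold in its stated generality for any fixed $L$.
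\end{example}

We therefore let the blocks grow. We also maintain one Newton recursion, called a \emph{run}, for each guess of the smoothness and of the speed of averaging. Let $(s_i,\gamma_i)_{i\ge1}$ list all rational pairs in $[2,\infty)\times(0,\frac12]$, with repetitions allowed, in such a way that $s_i\le i+1$. Put
\[
\ell_i=\lceil s_i\rceil-1,\qquad r_i(k)=2^{-k\gamma_i(s_i-1)/s_i}.
\]
In epoch $k$, the \emph{median} of an estimate means the entrywise median of $2\lceil\log k\rceil+1$ successive copies. Each copy uses new blocks and, where needed, new perturbations.

\begin{alg}[AN$q$-SF2]
Fix $q\in[-\infty,1+\frac2N)$ and set $\theta_i(i)=0$ for all $i$. In epoch $k=2,3,\dots$ do the following.
\begin{enumerate}
\item Draw $k$ points $\mathcal P_C(2D\eta)$ with independent $\eta\sim G_q$. At each of them, compute the median of the block average with $L=\lceil2^k/k\rceil$. Let $x_k$ be a point with the smallest value, and let $C_k=\{\theta\in C:\|\theta-x_k\|\le1/\log k\}$.
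\item Compute the median of $W(x_k,1/k)$ with $L=2^k$. Raise its eigenvalues to at least $1/k$, and call the result $W_k$.
\item For each $i<k$, let $Z_{i,k}$ be the median of $Z_{\ell_i}\big(\theta_i(k-1),2^{-k\gamma_i/s_i}\big)$ with $L=\lceil2^k/i^3\rceil$. Let $\theta_i(k)$ be the projection of
\[
\theta_i(k-1)-W_k^{-1}Z_{i,k}
\]
onto $C_k$ in the norm $(u^TW_ku)^{1/2}$.
\item For each $i<k$, let the \emph{score} $\kappa_i(k)$ be the least integer $\kappa\ge i$ such that
\[
\|\theta_i(k')-\theta_i(k'')\|\le\kappa\,r_i(k')\qquad\text{for all } i\le k'\le k''\le k .
\]
Give run $i$ the closed ball with center $\theta_i(k)$ and radius $\kappa_i(k)r_i(k)$. Sort the runs by increasing score, breaking ties by index. Take the longest initial segment whose balls meet pairwise, and output the center of a smallest ball in it.
\end{enumerate}
\end{alg}

From now on, $\theta(n)$ denotes the output of the last epoch completed within $n$ steps of each simulation.

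\section{Convergence of the algorithm}\label{sec:conv}

We first study the error of one block,
\[
\Delta_L=\frac1L\sum_{m=1}^Lh(Y_m)-J(\theta),\qquad
\Pi_L(t)=\sup\big\{\P_y^\theta(|\Delta_L|>t):\theta\in C,\ V(y)\le L^{1/4}\big\}.
\]

\begin{lem}\label{lem:erg}
Under Assumptions~\ref{a:erg} and~\ref{a:lyap}, $J$ is continuous, and $\Pi_L(t)\to0$ as $L\to\infty$ for every $t>0$.
\end{lem}

\begin{definition}
The process has \emph{averaging exponent} $\gamma\in(0,\frac12]$ if $\sup_L\Pi_L(tL^{-\gamma})\to0$ as $t\to\infty$.
\end{definition}

Independent observations with bounded variance have exponent $\frac12$. In general, the exponent is governed by the long excursions from $\K$.

\begin{prop}\label{prop:gamma}
Under Assumptions~\ref{a:erg}--\ref{a:minor}, with order $p$, the process has averaging exponent $\gamma(p)$.
\end{prop}

Next we bound the errors of the estimators. Let $\omega(t)$ be the supremum of $\|\nabla^2J(x)-\nabla^2J(\theta^*)\|$ over $x\in C$ with $\|x-\theta^*\|\le t$.

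\begin{lem}\label{lem:bias}
Let Assumption~\ref{a:smooth} hold with order $s$, and let $\ell=\lceil s\rceil-1$. Suppose that $\|x-\theta^*\|$ and $\beta$ are small enough, and that every block used has error at most $e$. Then, for a constant $c$,
\begin{align*}
\|Z_\ell(x,\beta)-\nabla J(x)\|&\le c\,\Gamma\,(\beta^{s-1}+e/\beta),\\
\|W(x,\beta)-\nabla^2J(\theta^*)\|&\le c\,\Gamma\,\big(\omega(\|x-\theta^*\|+D\beta)+e/\beta^2\big).
\end{align*}
\end{lem}

The medians turn these bounds into almost sure ones, with no moment condition on $\Gamma$. Call run $i$ \emph{valid} if Assumption~\ref{a:smooth} holds with order $s_i$ and the process has averaging exponent $\gamma_i$.

\begin{lem}\label{lem:est}
Under Assumptions~\ref{a:erg} and~\ref{a:lyap}, $\max_{C_k}J\to\min_CJ$ almost surely. If moreover run $i$ is valid, then almost surely $\theta^*\in C_k$ for all large $k$, $W_k\to\nabla^2J(\theta^*)$, and
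\[
\|Z_{i,k}-\nabla J(\theta_i(k-1))\|=O(r_i(k)).
\]
\end{lem}

\begin{prop}\label{prop:run}
Under Assumptions~\ref{a:erg} and~\ref{a:lyap}, every valid run satisfies $\|\theta_i(k)-\theta^*\|=O(r_i(k))$ almost surely.
\end{prop}

The algorithm cannot tell which runs are valid. However, a run that misses its own rate has an unbounded score, and so it eventually falls behind any given valid run. This is the content of the following deterministic lemma.

\begin{lem}\label{lem:select}
Suppose that $\theta_j(k)\to\theta^*$ for every $j$, and that $\|\theta_i(k)-\theta^*\|=O(r_i(k))$ for some $i$. Then the output of epoch $k$ is within $O(r_i(k))$ of $\theta^*$.
\end{lem}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $q\in[-\infty,1+\frac2N)$, and let Assumptions~\ref{a:erg} and~\ref{a:lyap} hold. Almost surely, AN$q$-SF2 has the following properties.
\begin{enumerate}
\item[(a)] $\theta(n)$ converges to the set of global minimizers of $J$ over $C$.
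\item[(b)] If Assumption~\ref{a:smooth} holds with order $s$ and the process has averaging exponent $\gamma$, then
\[
\|\theta(n)-\theta^*\|\le n^{-\gamma\frac{s-1}{s}+o(1)}.
\]
\item[(c)] If, in addition, $s$ and $\gamma$ are rational, then
\[
\|\theta(n)-\theta^*\|=O\bigg(\Big(\frac{\log\log n}{n}\Big)^{\gamma\frac{s-1}{s}}\bigg).
\]
\end{enumerate}
Under Assumption~\ref{a:minor}, one may take $\gamma=\gamma(p)$ in (b) and (c).
\end{thm}

The implied constants may depend on the sample path. By adding runs, part (c) extends to any countable set of pairs fixed in advance.

\section{Optimality of the rates}\label{sec:low}

In this section $C$ is the unit ball. An \emph{algorithm} is any randomized rule that controls two conditionally independent simulations, observes their states, and outputs a point $\theta(n)$ after $n$ steps.

The examples are single-server queues with rare batch arrivals. The state is $(b,v)\in\{0,1\}\times\{0,1,2,\dots\}$, and the cost is $h=b+v$. A process is specified by a continuous $f:C\to[\frac14,\frac34]$, integers $1\le H_1<H_2<\cdots$, and continuous functions $u_l\ge0$ on $C$ with $\sum_l\sup u_l\le\frac14$. Put
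\[
t_l=\frac{2u_l}{H_l+1},\qquad t=\sum_lt_l\le\frac14,\qquad \pi_l=\frac{t_l}{H_l(1-t)}\le\frac{3u_l}{H_l^2}.
\]
At each step $b$ is drawn afresh from the Bernoulli law with mean $f(\theta)$. If $v>0$, it decreases by one. If $v=0$, it jumps to $H_l$ with probability $\pi_l(\theta)$, and otherwise it stays at $0$.

In equilibrium, a fraction $t_l$ of the time is spent serving batches of size $H_l$, during which $v$ has mean $(H_l+1)/2$. Hence
\begin{equation}\label{eq:J}
J=f+\sum_lu_l .
\end{equation}
The term $u_l$ is hard to detect until a batch of size $H_l$ has arrived.

The first theorem applies to algorithms that know $s$ and $p$.

\begin{thm}\label{thm:low1}
Let $s>2$ and $p>1$. For every algorithm there is a process satisfying Assumptions~\ref{a:erg}--\ref{a:smooth}, with orders $p$ and $s$, such that almost surely
\[
\limsup_{n\to\infty}\Big(\frac{n}{\log\log n}\Big)^{\gamma(p)\frac{s-1}{s}}\|\theta(n)-\theta^*\|>0 .
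\]
If $p>2$, this process has $\sup_n\E V(Y_n)^2<\infty$ under every non-anticipative parameter sequence.
\end{thm}

Letting $s$ and $p$ decrease to $2$ shows that the exponent $\frac16$ cannot be improved for the processes of~\cite{GDB}, even under Assumptions~\ref{a:minor} and~\ref{a:smooth}.

The second theorem shows that the difference between parts (b) and (c) of Theorem~\ref{thm:main} is not a defect of our algorithm.

\begin{thm}\label{thm:low2}
Let $\psi(n)\ge1$ satisfy $\log\psi(n)/\log n\to0$. For every algorithm there are $s>2$, $p\in(1,3)$ and a process satisfying Assumptions~\ref{a:erg}--\ref{a:smooth} with these orders, such that almost surely
\[
\limsup_{n\to\infty}\frac{n^{\gamma(p)\frac{s-1}{s}}}{\psi(n)}\,\|\theta(n)-\theta^*\|=\infty .
\]
\end{thm}

In particular, no power of $\log n$ pays for adaptation to all pairs $(s,p)$.

\section{Conclusions}\label{sec:concl}

We have obtained exact convergence of a Newton SF algorithm for the whole $q$-Gaussian family, together with the optimal almost sure rate in terms of the smoothness of the cost and the moments of the Lyapunov function. Neither quantity has to be known.

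The results are asymptotic, for a fixed problem and a fixed dimension. Each estimate uses of order $N^2$ perturbations in succession, and the global search can have a very long transient when $N$ is large. We make no claim about performance on small budgets. Rates at degenerate minimizers are not treated here.

\appendix
\section{Details of the analysis}\label{app}

The letter $c$ denotes positive constants that may change from line to line. They never depend on $\theta$, $y$, $L$ or $k$.

\subsection*{Proofs of the results in Section~\ref{sec:conv}}

We start with two consequences of Assumption~\ref{a:lyap}. Let $\tau\ge0$ be the first hitting time of $\K$. Under $\P_y^\theta$, the process $V(Y_{m\wedge\tau})+\epsilon_0(m\wedge\tau)$ is a supermartingale. Splitting according to whether $\tau>m$, and using item 3 after time $\tau$, we get
\begin{equation}\label{eq:drift}
\E_y^\theta\tau\le V(y)/\epsilon_0,\qquad P_\theta^mV(y)\le V(y)+\bar V .
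\end{equation}
Let $T$ be any random time with $\E_y^\theta T\le cV(y)$. For $u\ge1$, Markov's inequality gives
\begin{equation}\label{eq:initial}
\P_y^\theta\Big(\sum_{m\le T}V(Y_m)>u\Big)\le\P_y^\theta(T>\sqrt u)+\frac1u\sum_{m\le\sqrt u}P_\theta^mV(y)\le\frac{cV(y)}{\sqrt u}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:erg}]
Take $\theta_j\to\theta$, $y_j\in\K$ and $L_j\to\infty$. Let $\hat\nu_j$ be the empirical measure of $Y_1,\dots,Y_{L_j}$ under $\P_{y_j}^{\theta_j}$. Since $\E\hat\nu_j(V^p)\le\bar V$, the laws of the $\hat\nu_j$ are tight.

For bounded continuous $g$, the quantity $\hat\nu_j(g-P_{\theta_j}g)$ is an average of bounded martingale differences plus $O(1/L_j)$, so it tends to zero in probability. Also $P_{\theta_j}g\to P_\theta g$ boundedly and uniformly on compact sets. Using a countable determining family of functions $g$, we see that every limit in law of $\hat\nu_j$ is almost surely $P_\theta$-invariant. Hence $\hat\nu_j\to\nu_\theta$ in probability.

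It follows that $\nu_\theta(V^p)\le\bar V$. Since $h\le cV$ and $p>1$, truncation of $h$ gives $\hat\nu_j(h)\to J(\theta)$ in $L^1$. In the same way, the measures $\nu_{\theta_j}$ are tight, their limit points are $P_\theta$-invariant, and $J(\theta_j)\to J(\theta)$. So $J$ is continuous. By compactness of $C$, the bounded sequence $a(L)=\sup_{\theta\in C,\,y\in\K}\E_y^\theta|\Delta_L|$ tends to zero.

Now let $V(y)\le L^{1/4}$ and split $L\Delta_L$ at time $\tau$. As $|h-J(\theta)|\le cV$, inequality~\eqref{eq:initial} shows that the first part exceeds $tL/2$ in modulus with probability $O(L^{-1/4})$. The second part has mean modulus at most $\max_{l\le L}l\,a(l)=o(L)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
We may assume $p\le3$. Put $\alpha=(p+1)/2\in(1,2]$, so that $\gamma(p)=1-1/\alpha$. Fix $\theta$, and write $\mu=\mu_\theta$ and $R=m_0^{-1}\sum_{m=1}^{m_0}P_\theta^m$.

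\emph{Step 1: a regeneration time.} An attempt consists of waiting until the process is at some $y'\in\K$, drawing $m$ uniformly from $\{1,\dots,m_0\}$, and running $m$ more steps to a state $y''$. It is declared a success with probability $\epsilon_1\frac{d\mu}{dR(y',\cdot)}(y'')\le1$. Whatever preceded it, an attempt succeeds with probability $\epsilon_1$, and given success $y''$ has law $\mu$.

Let $T\ge1$ be the end of the first successful attempt. Then $Y_T\sim\mu$ for every initial state. Let $\G_m$ contain the states and the auxiliary draws up to time $m$. By~\eqref{eq:drift}, the first attempt has mean length at most $V(y)/\epsilon_0+m_0$. The mean of $V$ at the end of any attempt is at most $\bar V$. So attempt $j+1$ adds at most $(1-\epsilon_1)^{j-1}(\bar V/\epsilon_0+m_0)$ to $\E_yT$, and $\E_yT\le cV(y)$.

If $T>m$, then at time $m$ the process is either waiting for $\K$ or within $m_0$ steps of the end of an attempt. Using~\eqref{eq:drift} again,
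\begin{equation}\label{eq:resid}
\E[T-m\mid\G_m]\le cV(Y_m)\quad\text{on }\{T>m\}.
\end{equation}

Since $\mu(V)\le\bar V/\epsilon_1$, we have $\E_\mu T\le c$. The measure $\E_\mu\sum_{m<T}\delta_{Y_m}$ is invariant, because $Y_0$ and $Y_T$ have the same law. It therefore equals $(\E_\mu T)\nu_\theta$, which gives
\begin{equation}\label{eq:kac}
\E_\mu\sum_{m<T}\big(h(Y_m)-J(\theta)\big)=0,\qquad \E_\mu\sum_{m<T}V(Y_m)^p\le c .
\end{equation}

\emph{Step 2: moments of a cycle.} Let $T'=T\wedge n$. Comparison with an integral shows that $T'^{\,p+1}\le p(p+1)\sum_{m<T'}(m+1)^{p-1}(T'-m)$. By~\eqref{eq:resid} and H\"older's inequality,
\[
\E_\mu T'^{\,p+1}\le c\,\E_\mu\sum_{m<T'}(m+1)^{p-1}V(Y_m)
\le c\,\big(\E_\mu T'^{\,p+1}\big)^{1-\frac1p}\Big(\E_\mu\sum_{m<T}V(Y_m)^p\Big)^{\frac1p}.
\]
Divide, use~\eqref{eq:kac} and let $n\to\infty$. This gives $\E_\mu T^{p+1}\le c$. For $S=\sum_{m<T}V(Y_m)$, H\"older's inequality yields
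\[
S^\alpha\le\big(T^{p+1}\big)^{\frac{p-1}{2p}}\Big(\sum_{m<T}V(Y_m)^p\Big)^{\frac{p+1}{2p}}\le T^{p+1}+\sum_{m<T}V(Y_m)^p .
\]
Hence $\E_\mu S^\alpha\le c$.

\emph{Step 3: summing the cycles.} Repeat the construction to get times $T_1<T_2<\cdots$, and call $[T_j,T_{j+1})$ the $j$th cycle. Given $\G_{T_j}$, the state $Y_{T_{j+1}}$ has law $\mu$. So cycle $j+1$ is independent of $\G_{T_j}$. The odd cycles are therefore i.i.d., and so are the even ones.

The sum $L\Delta_L$ consists of a part before $T_1$, at most $L$ complete cycles, and part of one of the first $L$ cycles. The first part is controlled by~\eqref{eq:initial}. The last exceeds $u$ in modulus with probability at most $cLu^{-\alpha}$, by a union bound. For the complete cycles we use the inequality of von Bahr and Esseen~\cite{vBE}: independent centered variables satisfy $\E|\sum X_j|^\alpha\le2\sum\E|X_j|^\alpha$ for $1\le\alpha\le2$. Apply it with Doob's maximal inequality to the odd and to the even cycle sums, which are centered by~\eqref{eq:kac}. Altogether,
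\[
\P_y^\theta(L|\Delta_L|>u)\le cV(y)u^{-1/2}+cLu^{-\alpha}.
\]
Taking $u=tL^{1/\alpha}$ with $t\ge1$, and using $\alpha\le2$, we obtain $\Pi_L(tL^{-\gamma(p)})\le ct^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $\mathcal T$ be the Taylor polynomial of $J$ at $x$ of degree $\ell$. Suppose first that every block average is replaced by the corresponding value of $\mathcal T$. Then $Z(x,\beta)$ is a polynomial in $\beta$ of degree less than $\ell$, and its value at $0$ is $\sum_aA_a\eta_a^T\nabla J(x)=\nabla J(x)$. Its $\ell$th finite difference vanishes, so $Z_\ell(x,\beta)=\nabla J(x)$. All points used are within $D\beta$ of $x$, so the true block averages differ from the values of $\mathcal T$ by at most $c\beta^s+e$. The first bound follows by linearity.

For the second bound, Taylor's formula at $(1-\beta)x$ gives
\[
\big|J(x_a^+)+J(x_a^-)-2J((1-\beta)x)-\beta^2\eta_a^T\nabla^2J(\theta^*)\eta_a\big|\le\beta^2\,\omega(\|x-\theta^*\|+D\beta).
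\]
It remains to use $\sum_aB_a=0$ and $\sum_aB_a\,\eta_a^TQ\eta_a=Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
\emph{Initial states.} Epoch $k$ has $O(k^3)$ blocks. They start at deterministic times and have lengths $L\ge2^k/k^3$. By item 2 of Assumption~\ref{a:lyap}, a block starts with $V>L^{1/4}$ with probability at most $cL^{-1/4}$. By the Borel--Cantelli lemma, only finitely many blocks do so.

Define the \emph{modified error} of such a block to be zero, and that of any other block to be its true error. Almost surely, the two errors agree from some epoch on. Given the past, a modified error exceeds $t$ in modulus with probability at most $\Pi_L(t)$.

\emph{Medians.} Let $g=\lceil\log k\rceil$. Suppose that each of $2g+1$ successive copies is bad with conditional probability at most $1/100$. Then a majority is bad with probability at most
\begin{equation}\label{eq:median}
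2^{2g+1}100^{-g-1}\le k^{-3}.
\end{equation}
If a majority of the copies is within $t$ of a target, the entrywise median is within $ct$ of it.

\emph{Localization.} Fix a minimizer $z$. For large $k$, each point drawn in Step 1 is within $k^{-1/(2N)}$ of $z$ with probability at least $ck^{-1/2}$. This is because $G_q$ is bounded below on $\{\|\eta\|\le\frac34\}$ and $\mathcal P_C$ is non-expansive. So almost surely, for all large $k$, at least one point is this close.

Let $e_k$ be the largest error of the $k$ medians in Step 1. Lemma~\ref{lem:erg}, inequality~\eqref{eq:median} and the Borel--Cantelli lemma give $e_k\to0$ almost surely. Hence $J(x_k)\to\min_CJ$. The first claim follows from the uniform continuity of $J$.

Now let run $i$ be valid. The same argument gives $e_k=O((2^k/k)^{-\gamma_i})$. As $J$ is Lipschitz near $\theta^*$, we get $J(x_k)-J(\theta^*)=O(k^{-1/(2N)})$. First-order optimality and the positive definite Hessian give $J(\theta)-J(\theta^*)\ge c\|\theta-\theta^*\|^2$ near $\theta^*$. Uniqueness of the minimizer extends this to all of $C$. Thus $\|x_k-\theta^*\|=O(k^{-1/(4N)})$, and $\theta^*\in C_k$ for large $k$. In particular, every run converges to $\theta^*$.

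\emph{Derivatives.} Consider a copy of the Hessian estimate, or of the gradient estimate of run $i$. Call it bad if $\Gamma>t$ or if one of its modified errors exceeds $tL^{-\gamma_i}$ in modulus. A copy has at most $2M\ell_i$ blocks. So there is a constant $t$, independent of $k$, for which it is bad with conditional probability at most $1/100$.

By~\eqref{eq:median}, good copies are eventually in the majority. Apply Lemma~\ref{lem:bias}, with order $s_i$, to these copies. For $\beta=2^{-k\gamma_i/s_i}$, both $\beta^{s_i-1}$ and $2^{-k\gamma_i}/\beta$ equal $r_i(k)$, which gives the gradient bound. For $\beta=1/k$, the Hessian bound tends to zero. Since $\nabla^2J(\theta^*)$ is positive definite, the eigenvalue correction is eventually inactive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:run}]
Let $k$ be large, and write $x=\theta_i(k-1)$ and $y=\theta_i(k)$. Since $\theta^*\in C_k$ and $y\in C$, the optimality conditions for $y$ and $\theta^*$ give
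\[
\big(Z_{i,k}+W_k(y-x)\big)^T(\theta^*-y)\ge0,\qquad \nabla J(\theta^*)^T(y-\theta^*)\ge0 .
\]
Adding these and applying the Cauchy--Schwarz inequality, we find
\[
\lambda_{\min}(W_k)\|y-\theta^*\|\le\|Z_{i,k}-\nabla J(x)\|+\|\nabla J(x)-\nabla J(\theta^*)-W_k(x-\theta^*)\| .
\]
By Lemma~\ref{lem:est}, the first term on the right is $O(r_i(k))$, the second is $o(1)\|x-\theta^*\|$, and $\lambda_{\min}(W_k)$ has a positive limit. Also $r_i(k-1)\le2r_i(k)$. So the ratios $X_k=\|\theta_i(k)-\theta^*\|/r_i(k)$ satisfy $X_k\le O(1)+o(1)X_{k-1}$, and are bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Each score is a nondecreasing sequence of integers, so it tends to infinity or is eventually constant. In the second case, letting $k''\to\infty$ in its definition shows that the ball of the run contains $\theta^*$ for all large $k$.

Since $r_i$ is decreasing, the hypothesis makes $\kappa_i(k)$ bounded. Let $\kappa$ be its final value. A run that precedes run $i$ has score at most $\kappa$, and hence index at most $\kappa$. Among these finitely many runs, those with unbounded scores eventually stop preceding run $i$.

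So for large $k$, the balls of run $i$ and of all its predecessors contain $\theta^*$, and run $i$ belongs to the selected segment. The selected ball meets the ball of run $i$ and is no larger. Its center is therefore within $3\kappa r_i(k)$ of $\theta^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output of epoch $k$ lies in $C_k$. Part (a) follows from Lemma~\ref{lem:est}, the continuity of $J$ and the compactness of $C$.

Since $\ell_i\le i$, the length of epoch $k$ is
\[
(2\lceil\log k\rceil+1)\Big(k\lceil2^k/k\rceil+M2^k+M\sum_{i<k}\ell_i\lceil2^k/i^3\rceil\Big)=O(2^k\log k),
\]
and it is at least $2^k$. If $k$ is the last epoch completed by time $n$, then $2^k\le n\le c2^k\log k$. Hence $2^{-k}\le c\log\log n/n$ for large $n$.

Every run with $s_i\le s$ and $\gamma_i\le\gamma$ is valid. By Proposition~\ref{prop:run} and Lemma~\ref{lem:select}, almost surely, for all these $i$,
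\[
\|\theta(n)-\theta^*\|=O\big((\log\log n/n)^{\gamma_i(s_i-1)/s_i}\big).
\]
Taking $(s_i,\gamma_i)=(s,\gamma)$ gives (c), and letting $(s_i,\gamma_i)$ approach $(s,\gamma)$ gives (b). The last assertion is Proposition~\ref{prop:gamma}.
\end{proof}

\subsection*{Proofs of the results in Section~\ref{sec:low}}

For the queues of Section~\ref{sec:low}, take $V=1+v$ and $\K=\{v=0\}$. Assumptions~\ref{a:erg} and~\ref{a:minor} and the drift inequality hold, with $\epsilon_0=\epsilon_1=m_0=1$. Start from $\K$ and sum over the time and size of the last arrival. For $p\ge1$ this gives
\begin{equation}\label{eq:mom}
\E v_n^p\le3\sum_lu_l(\theta)H_l^{p-1}
\end{equation}
under a constant parameter $\theta$. Under any non-anticipative sequence, the same bound holds with $\sup u_l$ in place of $u_l(\theta)$. With $p=1$, this gives item 2 of Assumption~\ref{a:lyap}; an initial workload only adds a constant. Item 3 holds whenever the right side of~\eqref{eq:mom} is bounded on $C$.

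Say that two such queues \emph{agree below level $i$} if they have the same $(u_l,H_l)$ for $l<i$ and the same $H_i$. Their \emph{discrepancy} is then
\[
\varepsilon=\sup|f-f'|^2+\frac{U}{H_i^2},\qquad U=\sum_{l\ge i}(\sup u_l+\sup u_l')\le\frac12 .
\]

\begin{lem}\label{lem:tv}
There is an absolute constant $c_1$ such that, for any algorithm and any common initial states, the laws of the first $n$ steps under the two queues have total variation distance at most $(1-e^{-c_1n\varepsilon})^{1/2}$.
\end{lem}

\begin{proof}
We bound the squared Hellinger distance of one transition. The Bernoulli components contribute $O(|f-f'|^2)$. Consider the workload component from $v=0$, and note that $|t-t'|\le2U/H_i$. For $l<i$ we have $\pi_l/\pi_l'=1+O(U/H_i)$, so these jumps contribute $O(U^2/H_i^2)$. Jumps to heights at least $H_i$ contribute at most their total probability, which is at most $3U/H_i^2$. The probabilities of staying at $0$ are at least $\frac23$ and differ by $O(U/H_i)$, so they contribute $O(U^2/H_i^2)$.

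Thus the Hellinger affinity of one transition is at least $1-c\varepsilon$. It is also bounded below by an absolute constant, and so it is at least $e^{-c\varepsilon}$. Condition on the randomization of the algorithm, and sum over the $2n$ transitions from the last to the first. The affinity of the two histories is at least $e^{-2cn\varepsilon}$. Finally, by Le Cam's inequality~\cite[Lemma~2.3]{Ts}, laws with affinity $A$ have total variation distance at most $(1-A^2)^{1/2}$.
\end{proof}

Both lower bounds use the following construction. Let $\varphi_+$ and $\varphi_-$ be smooth functions on $\R^N$ that vanish outside the unit ball, are affine on the ball of radius $\frac12$, and satisfy
\[
\|\nabla\varphi_\pm(0)\|\le1\le\|\nabla\varphi_+(0)-\nabla\varphi_-(0)\| .
\]
For a sequence of signs $\sigma=(\sigma_l)$, define
\[
J_0(\theta)=\frac12+\frac{\|\theta\|^2}{8},\qquad
J_l(\theta)=J_{l-1}(\theta)+\delta_l\,\varphi_{\sigma_l}\Big(\frac{\theta-z_{l-1}}{w_l}\Big),
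\]
where $z_l$ minimizes $J_l$ over $\R^N$. The numbers $\delta_l,w_l\in(0,1]$ may depend on the signs before $\sigma_l$. With $\lambda_l=\delta_l/w_l$, we require
\begin{equation}\label{eq:small}
\lambda_{l+1}\le\lambda_l/100,\qquad \sum_l\delta_l/w_l^2\le c_2 .
\end{equation}
Here $c_2\le1/100$ is chosen, depending only on $\varphi_\pm$, so that all the Hessians $\nabla^2J_l$ lie between $I/8$ and $I/2$. Then $J_l$ converges, with two derivatives, to a strongly convex function $J_\sigma$.

Since $\|\nabla J_l(z_{l-1})\|\le\lambda_l$, we have $\|z_l-z_{l-1}\|\le8\lambda_l\le w_l/10$. So the minimizer $\theta^*_\sigma$ of $J_\sigma$ lies in $C$ and is within $\lambda_l/10$ of $z_l$.

Fix the signs before $\sigma_i$, and let $J_i^\pm$ and $z_i^\pm$ correspond to $\sigma_i=\pm$. Both points lie where the $i$th perturbation is affine, so $\|\nabla J_i^+(z_i^-)\|\ge\lambda_i$. Therefore
\begin{equation}\label{eq:sep}
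\|z_i^+-z_i^-\|\ge2\lambda_i .
\end{equation}

\begin{lem}\label{lem:tree}
Suppose that each $\sigma$ is assigned, measurably, a queue whose average cost is $J_\sigma$ plus a constant. Suppose that sequences which first differ at $i$ give queues that agree below level $i$ with discrepancy at most $\varepsilon_i$. Let $n_1<n_2<\cdots$ satisfy
\[
\sum_ie^{-c_1n_i\varepsilon_i}=\infty,\qquad\sum_i(n_{i-1}\varepsilon_i)^{1/2}<\infty .
\]
Then for every algorithm there is a $\sigma$ for which, almost surely, $\|\theta(n_i)-\theta_\sigma^*\|\ge\lambda_i/2$ for infinitely many $i$.
\end{lem}

\begin{proof}
Draw the signs independently and uniformly. Let $\mathcal H_i$ be generated by $\sigma_1,\dots,\sigma_i$, the randomization of the algorithm, and the first $n_i$ steps. Let $E_i\in\mathcal H_i$ be the event $\|\theta(n_i)-z_i\|\ge\lambda_i$. By convexity, Lemma~\ref{lem:tv} also applies to mixtures over the signs after $\sigma_i$.

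Put $\xi_i=\P(\sigma_i=+\mid\mathcal H_{i-1})$. Given the earlier signs, the mean of $|\xi_i-\frac12|$ is half the total variation distance between the two laws of the first $n_{i-1}$ steps. So $\E|\xi_i-\frac12|\le(c_1n_{i-1}\varepsilon_i)^{1/2}$. This is summable, and hence almost surely $\xi_i\in[\frac14,\frac34]$ for large $i$.

Next apply Lemma~\ref{lem:tv} to the continuation from time $n_{i-1}$. By~\eqref{eq:sep}, no output is at distance less than $\lambda_i$ from both $z_i^+$ and $z_i^-$. Hence
\[
\P(E_i\mid\mathcal H_{i-1},\sigma_i=+)+\P(E_i\mid\mathcal H_{i-1},\sigma_i=-)\ge1-(1-e^{-c_1n_i\varepsilon_i})^{1/2}\ge\tfrac12e^{-c_1n_i\varepsilon_i}.
\]
It follows that $\sum_i\P(E_i\mid\mathcal H_{i-1})=\infty$ almost surely. By L\'evy's conditional Borel--Cantelli lemma~\cite[Section~12.15]{Wi}, infinitely many $E_i$ occur almost surely. Fubini's theorem gives a fixed $\sigma$ with the same property. Finally, $\|z_i-\theta^*_\sigma\|\le\lambda_i/10$.
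\end{proof}

Fix a smooth $\chi:\R^N\to[0,1]$ that equals $1$ for $\|x\|\le\frac12$ and $0$ for $\|x\|\ge1$. Put $\varphi(x)=x^{(1)}\chi(x)$.

\begin{proof}[Proof of Theorem~\ref{thm:low1}]
Let $\gamma=\gamma(p)$ and $\varphi_\pm=\pm\varphi$. We let the index start at a large value $l_0$, and set
\[
n_l=2^{l^2},\qquad a_l=\frac{\log l}{16c_1n_l},\qquad\delta_l=a_l^\gamma,\qquad w_l=\delta_l^{1/s},\qquad\varepsilon_l=16a_l .
\]
The ratios $a_{l+1}/a_l$ decrease geometrically and $s>2$, so~\eqref{eq:small} holds for large $l_0$. The two series conditions of Lemma~\ref{lem:tree} also hold, the first because $e^{-c_1n_l\varepsilon_l}=1/l$. Write $\varphi_l(\theta)=\varphi((\theta-z_{l-1})/w_l)$, and let $\mathcal B_l$ be the closed ball with center $z_{l-1}$ and radius $w_l$. For large $l_0$, the ball $\mathcal B_{l+1}$ lies strictly inside the concentric half of $\mathcal B_l$.

\emph{Smoothness.} Let $\ell=\lceil s\rceil-1\ge2$. The derivatives of $\delta_l\varphi_l$ of order at most $\ell$ are $O(w_l^{s-\ell})$, which is summable. Those of order $\ell$ have H\"older seminorms of exponent $s-\ell$ bounded uniformly in $l$. They vanish outside the annuli $\{w_l/2\le\|\theta-z_{l-1}\|\le w_l\}$, which are disjoint. At most two terms therefore contribute to any difference of values, and $J_\sigma$ satisfies Assumption~\ref{a:smooth} with order $s$.

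\emph{The case $p>3$.} Take $f=J_\sigma$ and all $u_l=0$. Sequences that first differ at $i$ have discrepancy at most $(4\delta_i)^2=\varepsilon_i$. All moments of $V$ are bounded.

\emph{The case $p\le3$.} Take $H_l=\lceil a_l^{-1/(p+1)}\rceil$, so that $\delta_l/H_l^2\le a_l$ and $\delta_lH_l^{p-1}\le4$. Define
\[
f=J_0+\delta_{l_0}(1-|\varphi_{l_0}|),\qquad
u_l=\delta_l(|\varphi_l|+\sigma_l\varphi_l)+\delta_{l+1}(1-|\varphi_{l+1}|).
\]
Then $0\le u_l\le3\delta_l$, and for large $l_0$ these data define a queue. By~\eqref{eq:J}, its average cost is $J_\sigma+\sum_l\delta_l$. The function $f$ does not depend on $\sigma$, and $u_l$ depends only on the signs up to $\sigma_l$. So sequences that first differ at $i$ have discrepancy at most $12\delta_i/H_i^2\le\varepsilon_i$.

To check the moments, note that $|\varphi_l|\le(8\lambda_l+w_{l+1})/w_l$ on $\mathcal B_{l+1}$, and that these bounds are summable. Each $\theta$ lies in at most one of the sets $\mathcal B_l\setminus\mathcal B_{l+1}$. Hence $\sum_l|\varphi_l(\theta)|\le c$, and
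\[
\sum_lu_l(\theta)H_l^{p-1}\le8\sum_l|\varphi_l(\theta)|+4\sum_l\frac{\delta_{l+1}}{\delta_l}\le c .
\]
By~\eqref{eq:mom}, Assumption~\ref{a:lyap} holds with order $p$. If $p>2$, then also $\sum_lH_l\sup u_l\le c\sum_la_l^{(p-2)/(p+1)}<\infty$. This bounds the second moment under every non-anticipative sequence.

In both cases Lemma~\ref{lem:tree} applies. The claim follows because $\lambda_i=a_i^{\gamma(s-1)/s}$ and $\log\log n_i\sim2\log i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low2}]
At each level we make a small dip in $f$. Under one sign the dip is part of $J$, which limits the smoothness. Under the other it is cancelled by rare arrivals, which limits the moments.

Put $e(s,\gamma)=\gamma(s-1)/s$. We first choose nested compact rectangles with nonempty interiors in $(2,\infty)\times(0,\frac12)$, one for each finite string of signs. Let the rectangle of $\sigma_1,\dots,\sigma_{l-1}$ have center $(\bar s_l,\bar\gamma_l)$. Since $e$ is strictly increasing in each variable, this rectangle contains two smaller ones with
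\[
Q^+\subset\{s<\bar s_l,\ e>e(\bar s_l,\bar\gamma_l)\},\qquad
Q^-\subset\{\gamma<\bar\gamma_l,\ e>e(\bar s_l,\bar\gamma_l)\}.
\]
Assign them to $\sigma_l=+$ and $\sigma_l=-$, respectively.

Take $\varphi_+=-(\chi+\varphi)$ and $\varphi_-=0$. For integers $n_l$ to be chosen, let
\[
\delta_l=n_l^{-\bar\gamma_l},\qquad w_l=\delta_l^{1/\bar s_l},\qquad H_l=\big\lceil n_l^{(1-\bar\gamma_l)/2}\big\rceil,\qquad
\zeta_l(\theta)=(\chi+\varphi)\Big(\frac{\theta-z_{l-1}}{w_l}\Big)\in[0,2].
\]
Define
\[
f=J_0-\sum_l\delta_l\zeta_l,\qquad u_l=\delta_l\zeta_l\mathbf 1\{\sigma_l=-\}.
\]
By~\eqref{eq:J}, the average cost is $J_\sigma$.

Choose $n_1,n_2,\dots$ in turn, with $n_0=1$. Each is taken so large that, for all of the finitely many preceding strings of signs, the following hold.
\begin{enumerate}
\item[(i)] The data define a queue, and~\eqref{eq:small} holds. Moreover, $n_l\ge4^ln_{l-1}$ and $\delta_l\le2^{-l}/n_{l-1}$.
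\item[(ii)] $\delta_lw_l^{-s}\le2^{-l}$ on $Q^+$.
\item[(iii)] $\delta_lH_l^{2\gamma/(1-\gamma)}\le2^{-l}$ on $Q^-$.
\item[(iv)] $\lambda_l=n_l^{-e(\bar s_l,\bar\gamma_l)}\ge l\,\psi(n_l)\,n_l^{-e(s,\gamma)}$ on $Q^+\cup Q^-$.
\end{enumerate}
Requirement (i) can be met because $\bar s_l>2$. The others can be met because the strict inequalities defining $Q^\pm$ hold uniformly on these compact sets, and $\psi(n)=n^{o(1)}$.

If two sequences first differ at $i$, their functions $f$ share the terms with $l\le i$. So $\sup|f-f'|\le c/n_i$ by (i). Also $U\le c\delta_i$ and $\delta_i/H_i^2\le1/n_i$. The discrepancy is thus at most $\varepsilon_i=c/n_i$, and Lemma~\ref{lem:tree} applies. Let $\sigma$ be the sequence it provides.

Pick $(s,\gamma)$ in the intersection of the rectangles along $\sigma$, and put $p=(1+\gamma)/(1-\gamma)\in(1,3)$. Then $\gamma(p)=\gamma$ and $p-1=2\gamma/(1-\gamma)$. Only levels with $\sigma_l=+$ contribute to $J_\sigma$. By (ii), their H\"older norms of order $s$ are summable, so Assumption~\ref{a:smooth} holds with order $s$. Only levels with $\sigma_l=-$ have arrivals. By (iii) and~\eqref{eq:mom}, Assumption~\ref{a:lyap} holds with order $p$. Finally, by (iv), almost surely
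\[
\|\theta(n_i)-\theta^*_\sigma\|\ge\tfrac i2\,\psi(n_i)\,n_i^{-e(s,\gamma)}
\]
for infinitely many $i$.
\end{proof}

\end{document}
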